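# The Optimal Speed-up of Pairwise Comparisons on Every Parallel Schedule, for Well-Conditioned Convex Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how fast a black-box algorithm can converge under an arbitrary communication topology, with arbitrary delays and asynchrony. The objective is noise-free, smooth and strongly convex on $\mathbb R^D$, with condition number at most a fixed $\kappa>1$. The *schedule* is a partial order, independent of the objective, which says what results are available to each evaluation. We attach two numbers to it: a depth $\ell$, which counts successive batches of $D$ results, and the number $Z$ of its chains. The best worst-case error $\epsilon$ satisfies

$$1+\log\frac1\epsilon=\Theta\Big(1+\ell+\frac{\log Z}{D}\Big),$$

with constants depending only on $\kappa$. When the last term dominates, its coefficient is exactly 1. The lower bound on the error holds for all randomized algorithms that observe exact function values. It is matched by one algorithm that uses only pairwise comparisons and does not know the schedule in advance.

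On this class of functions, the optimal speed-up with $\lambda$ processors is therefore of order $\min\{\lambda,D\}+\log\lambda$ for synchronous generations, $\min\{\lambda,\sqrt D\}$ on a ring, and $\min\{\lambda,\sqrt{\lambda D}\}$ with shared memory and uninterrupted evaluations of exponential duration.

## Categories and Subject Descriptors

G.1.6 [**Optimization**]: Unconstrained optimization

## General Terms

Theory

## Keywords

Parallelism, Pairwise Comparisons, Asynchronous Optimization, Topology, Lower Bounds

## 1. INTRODUCTION

Evolutionary algorithms are easy to run in parallel, because their individuals can be evaluated separately. It is harder to say what is gained by doing so. Cauwet et al. [3] bounded the speed-up of differential evolution (DE) and particle swarm optimization (PSO), which compare points in pairs. They treated synchronous generations, set aside evaluations of unequal duration, and left matching upper bounds and topologies as further work. We solve the underlying problem for well-conditioned convex functions: given any arrangement of the evaluations, what is the best achievable precision, and do pairwise comparisons suffice to reach it?

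Section 1.1 gives the model and Section 1.2 the performance criterion. Section 1.3 defines the two invariants of a schedule and discusses earlier work. Section 1.4 describes the optimal algorithm. Section 2 proves the main theorem. Sections 3 and 4 apply it to generation-based algorithms and to asynchronous networks.

All logarithms are natural. Unless we say otherwise, constants in $O$ and $\Theta$ depend only on $\kappa$.

### 1.1 Parallel black-box optimization

Fix $\kappa>1$. Let $\mathcal F_\kappa$ be the class of differentiable functions $f:\mathbb R^D\to\mathbb R$ whose minimizer $x^*$ lies in the unit ball and which satisfy, for all $x,y$,

$$\tfrac12\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac\kappa2\|y-x\|^2. \tag{1}$$

With $e=x-x^*$ and $g=\nabla f(x)$, this has the standard consequences

$$\langle g,e\rangle\ge\|e\|^2,\qquad \|e\|\le\|g\|\le\kappa\|e\|. \tag{2}$$

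A **schedule** is a finite partially ordered set $P$ of **tasks**. The relation $u<v$ means that the result of $u$ is available when $v$ starts; we then call $u$ a *predecessor* of $v$. We add an element $\top$ above all tasks, at which the recommendation $\hat x$ is made. This is the oracle graph model of [18], applied to derivative-free queries.

Each task chooses two points $x,x'$, as a measurable function of a shared random seed and of the answers received by its predecessors. We consider two kinds of answers.

- A *value-based* algorithm receives the exact real numbers $f(x)$ and $f(x')$.
- A *comparison-based* algorithm only learns whether $f(x')<f(x)$.

Internal computations and the size of messages are free. The schedule may be random, provided that it is independent of $f$; we then condition on it.

### 1.2 Convergence rate

For either kind of algorithm, let $\epsilon(P)$ be the infimum of the $\epsilon$ for which some algorithm ensures $\|\hat x-x^*\|\le\epsilon$ with probability at least $1/2$, for every $f\in\mathcal F_\kappa$.

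Let $P_T$ be the schedule executed by time $T$. We say that the **optimal rate** is $\Theta(r)$ when the lower and upper limits of $T^{-1}\log(1/\epsilon(P_T))$ are both $\Theta(r)$, for both kinds of algorithm. One processor has optimal rate $\Theta(1/D)$ (Property 4), so we call $D$ times the rate the **speed-up**.

Two regimes are discussed in [3, 5]:

(i) **Linear scalability:** with $\lambda\approx D$ processors, the rate does not vanish as $D$ grows.

(ii) **Logarithmic speed-up:** for very large $\lambda$, the rate grows like $\log\lambda$.

Each regime turns out to correspond to one invariant of the schedule.

### 1.3 Branching factor, depth and chains

The branching factor [5, 15] is the number of possible outcomes of one generation. For $\lambda$ pairwise comparisons it is at most $2^\lambda$, and at most $(\lambda+1)^D$ on the sphere function [3]. These bounds do not distinguish a ring from a fully connected population. The method also gives nothing when the answers are real numbers. We use the following quantities instead.

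**Depth.** For an integer $s\ge1$ and $v\in P\cup\{\top\}$, put $\ell_s(v)=0$ if $v$ has fewer than $s$ predecessors. Otherwise put

$$\ell_s(v)=1+\text{the $s$-th largest term of }(\ell_s(u))_{u<v}.$$

We call $\ell_s(v)$ the *$s$-level* of $v$. The depth of the schedule is $\ell=\ell_D(\top)$.

**Chains.** A chain is a totally ordered set of tasks, possibly empty. Let $Z(v)$ count the chains made of predecessors of $v$, so that

$$Z(v)=1+\sum_{u<v}Z(u).$$

We write $Z=Z(\top)$.

**Earlier work.** For synchronous generations, [5, 14] study the two regimes for evolution strategies. For $\lambda\le D$, [12] shows that order $(D/\lambda)\log(1/\epsilon)$ rounds of $\lambda$ comparisons are necessary and sufficient on smooth strongly convex functions. [4] gives lower bounds for synchronous batches in fixed dimension. For sequential queries with exact values, [19] proves a lower bound of order $D\sqrt\kappa$ in a range of parameters, without a factor $\log(1/\epsilon)$.

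Beyond synchronous generations, [9] proves runtime upper bounds for migration topologies in discrete domains, and [7] experiments with asynchronous evolution strategies. Binary search with delayed answers [2] produces Fibonacci growth, which is the growth of $Z$ for that schedule.

The closest work concerns stochastic gradients. [18] bounds the error in terms of the height and size of the oracle graph, and notes that such bounds can be loose on particular graphs. [16] treats arbitrary computation speeds through the successive times at which a batch can be collected; our depth extends that idea to partial orders. [17] treats static networks, up to a logarithmic factor. We know of no earlier matching bounds for derivative-free optimization on all schedules.

### 1.4 Pooled success rule and speculative pattern search

The optimal algorithm has two components. Each task tosses a fair coin. It spends its comparison on Algorithm 1 if the coin shows heads, and on Algorithm 2 otherwise. All coins and draws are independent across tasks. At $\top$, only the first step of each component is executed.

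**Pooled success rule.** This component adapts its step size from success rates, following Rechenberg [11]. In a general schedule the predecessors of a task need not share a search point or a step size, so the rule averages their states with suitable weights.

> **Algorithm 1** Pooled success rule at $v$.
>
> **Require:** $\beta=1/(4\kappa^2)$ and $M=A^2D$. The constants $A$ and $\Delta_0$ depend only on $\kappa$ (Section 2.2).
>
> 1. If $\ell_M(v)=0$, set $(x_v,R_v)=(0,1)$. Otherwise select $M$ predecessors $u$ with $\ell_M(u)=\ell_M(v)-1$, by a rule that ignores answers and draws. Let $H$ be the harmonic mean of their $R_u$, and set
> $$x_v=\frac HM\sum_u\Big(\frac{x_u}{R_u}+Y_uz_u\Big),\qquad R_v=H\Big(1+\beta\Big(\Delta_0-\frac12+\frac1M\sum_uY_u\Big)\Big).$$
> 2. Draw a standard Gaussian vector $z_v$. On heads, ask whether $f(x_v+R_vz_v/D)<f(x_v)$.
> 3. Set $Y_v=2$ if this question was asked and answered yes, and $Y_v=0$ otherwise.

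**Speculative pattern search.** This component guesses where the optimum is and tries to certify the guess. Speculation is a known source of logarithmic speed-up (see [3, 6]). The certificate is the classical unsuccessful poll of direct search [8].

Let $G_k$ be a maximal $2^{-k}$-separated subset of $\mathbb R^D$. Let $\mathcal N$ be a $\frac12$-net of the unit sphere with at most $5^D$ points. For $y\in G_k$, the *poll* $(k,y)$ consists of the questions

$$\text{“is }f(y+2\kappa2^{-k}w)<f(y)\text{?”},\qquad w\in\mathcal N.$$

> **Algorithm 2** Speculative pattern search at $v$.
>
> **Require:** $\eta\in(0,1)$.
>
> 1. Consider the poll questions asked by predecessors $u$ with $\ell_D(u)<\ell_D(v)$. Among the polls whose questions were all asked and all answered no, let $(k_v,y_v)$ be one with the largest $k$. If there is none, set $(k_v,y_v)=(0,0)$.
> 2. Draw $j\ge1$ with probability $(2^\eta-1)2^{-\eta j}$. Draw $y$ uniformly among the points of $G_{k_v+j}$ within distance $3\kappa^22^{-k_v}$ of $y_v$.
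> 3. On tails, ask a uniformly random question of the poll $(k_v+j,y)$.

**Outline of this paper.** For the class $\mathcal F_\kappa$:

- We prove that no value-based algorithm makes $\log(1/\epsilon)$ larger than $O(1+\ell+D^{-1}\log Z)$.
- We prove that Algorithm 1 achieves the term $\ell$, and that Algorithm 2 achieves the term $D^{-1}\log Z$ when it dominates.
- We deduce the optimal speed-up of several architectures, and limits for DE and PSO with topologies.

## 2. MATHEMATICAL ANALYSIS

**THEOREM 1 (DEPTH AND CHAINS THEOREM).** *Let $\kappa>1$ and $\eta\in(0,1)$. There are constants $c,C>0$, depending only on $\kappa$ and $\eta$, such that the following holds in every dimension $D\ge1$.*

*(a) There is a random function $f\in\mathcal F_\kappa$ such that, for every schedule, every value-based algorithm and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\log\frac1{\|\hat x-x^*\|}\le(1+\eta)\frac{\log(Z/\delta)}D+C(\ell+1). \tag{3}$$

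*(b) There is a comparison-based algorithm, in which each task knows only the part of the schedule below it, such that for every schedule, every $f\in\mathcal F_\kappa$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\log\frac1{\|\hat x-x^*\|}\ge\max\Big\{c\,\ell,\ (1-\eta)\frac{\log Z}D-C\ell\Big\}-C-\frac{\log(1/\delta)}D. \tag{4}$$

*Consequently, for both kinds of algorithm,*

$$1+\log\frac1{\epsilon(P)}=\Theta\Big(1+\ell+\frac{\log Z}D\Big). \tag{5}$$

*Moreover, $\log(1/\epsilon(P))=(1+o(1))D^{-1}\log Z$ when $\log Z/(D(\ell+1))\to\infty$ with $\kappa$ fixed.*

We begin with four facts about levels.

**LEMMA 1.** *Let $s\ge1$ and $v\in P\cup\{\top\}$.*

1. *If $u<v$, then $\ell_s(u)\le\ell_s(v)$.*
2. *Fewer than $s$ predecessors of $v$ have $s$-level $\ell_s(v)$.*
3. *For each $0\le k<\ell_s(v)$, at least $s$ predecessors of $v$ have $s$-level exactly $k$.*
4. *If $s'\le js$ for an integer $j$, then $\ell_{s'}(v)\ge\lfloor\ell_s(v)/j\rfloor$.*

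PROOF. Item 1 holds because predecessors of $u$ are predecessors of $v$. Item 2 follows from the definition.

For item 3, take a minimal $v'\le v$ of level greater than $k$. It has $s$ predecessors of level at least $k$. By minimality, their level is exactly $k$.

For item 4, we show by induction on $m$ that $\ell_s(v)\ge jm$ implies $\ell_{s'}(v)\ge m$. If $\ell_s(v)\ge j(m+1)$, item 3 gives $js\ge s'$ predecessors of $s$-level at least $jm$. Each has $s'$-level at least $m$, so $\ell_{s'}(v)\ge m+1$. □

### 2.1 A limit for all value-based algorithms

Let $\nu=\eta/4$. The next lemma says that $\nu D$ exact measurements do not locate a random vector.

**LEMMA 2.** *Let $\omega$ be uniform in the unit ball of $\mathbb R^D$. A procedure observes at most $\nu D$ adaptively chosen linear functionals of $\omega$, and then outputs a point $y$. For $0<\theta\le1$,*

$$\Pr(\|y-\omega\|\le\theta)\le2^{D/2}\theta^{(1-\nu)D}.$$

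PROOF. We may assume that the procedure is deterministic and makes exactly $r=\lfloor\nu D\rfloor$ measurements, along orthonormal directions. Complete these directions to an orthonormal basis, as a function of the answers. Let $(\omega',\omega'')\in\mathbb R^r\times\mathbb R^{D-r}$ be the coordinates of $\omega$ in this basis.

By successive conditioning, the map $\omega\mapsto(\omega',\omega'')$ preserves the standard Gaussian law. It also preserves the norm. It therefore preserves the uniform law on the ball, whose density with respect to the Gaussian law depends only on the norm.

The last $D-r$ coordinates of $y$ are a function of $\omega'$. If $V_k$ is the volume of the unit ball of $\mathbb R^k$, the probability is thus at most $V_rV_{D-r}\theta^{D-r}/V_D$. A product of two unit balls lies in a ball of radius $\sqrt2$, so $V_rV_{D-r}\le2^{D/2}V_D$. □

**The random function.** We hide the optimum in nested balls, a device used for synchronous rounds in [4, 13].

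Fix a smooth $\chi:\mathbb R\to[0,1]$, equal to 1 on $(-\infty,\frac14]$ and to 0 on $[1,\infty)$. For $\|\omega\|\le1$, let $\phi_\omega(y)=\chi(\|y\|^2)\langle\omega,y\rangle$. Its Hessian vanishes unless $\frac12<\|y\|<1$, and has operator norm at most $C_\chi=6\|\chi'\|_\infty+4\|\chi''\|_\infty$. Set

$$\gamma=\min\Big\{\frac14,\frac{\kappa-1}{(\kappa+1)C_\chi}\Big\},\qquad\rho=(\gamma/9)^{1/\nu}.$$

Let $\omega_1,\omega_2,\dots$ be independent and uniform in the unit ball. Starting from $o_0=0$ and $f_0(x)=\frac12\|x\|^2$, define

$$o_{k+1}=o_k+\gamma\rho^k\omega_{k+1},\qquad f_{k+1}(x)=f_k(x)-\gamma\rho^{2k}\phi_{\omega_{k+1}}\Big(\frac{x-o_k}{\rho^k}\Big).$$

Let $B_k$ be the closed ball with center $o_k$ and radius $\rho^k$. Since $\gamma+\rho<\frac12$, the ball $B_{k+1}$ lies within distance $\rho^k/2$ of $o_k$. By induction, $f_k(x)-\frac12\|x-o_k\|^2$ is constant on $B_k$.

The Hessians of the successive corrections are supported in disjoint annuli. Hence all eigenvalues of $\nabla^2f_k$ lie in $[\frac2{\kappa+1},\frac{2\kappa}{\kappa+1}]$. The corrections and their gradients are uniformly summable. The limit $f=\lim f_k$ therefore satisfies Eq. 1 after multiplication by $(\kappa+1)/2$, a known factor which we omit from now on. Its minimizer is $x^*=\lim o_k$, and for every $k$,

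$$\|x^*-o_k\|\le\rho^k/2,\qquad f=f_k\ \text{ outside }B_k. \tag{6}$$

**PROPERTY 1 (LIMIT ON THE PRECISION).** *This random function satisfies Theorem 1(a).*

PROOF. Condition on the seed. Say that a task *hits* a set if one of its two points lies in it, and that $\top$ hits a set if $\hat x$ lies in it. Put $s=\lfloor\nu D/2\rfloor+1$ and $L=\ell_s(\top)$.

*Step 1: lucky hits are rare.* Let $E(v,k)$ be the following event: in the run of the algorithm on $f_{k+1}$, the element $v$ hits $B_{k+1}$, and fewer than $s$ of its predecessors hit $B_k$. This event depends only on $\omega_1,\dots,\omega_{k+1}$.

Condition on $\omega_1,\dots,\omega_k$. A value of $f_{k+1}$ outside $B_k$ is then known, and a value inside $B_k$ is determined by one linear measurement of $\omega_{k+1}$. Simulate the predecessors of $v$ in an order compatible with the schedule, and abort as soon as an $s$-th task hits $B_k$. This uses at most $2(s-1)\le\nu D$ measurements. On $E(v,k)$, the simulation does not abort and it computes the points of $v$.

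A point $x$ is in $B_{k+1}$ exactly when $(x-o_k)/(\gamma\rho^k)$ is within $\rho/\gamma$ of $\omega_{k+1}$. Lemma 2, applied to each of the two points, gives

$$\Pr(E(v,k)\mid\omega_1,\dots,\omega_k)\le p:=2\cdot2^{D/2}(\rho/\gamma)^{(1-\nu)D}. \tag{7}$$

By the choice of $\rho$, we have $3p\le(9/\gamma)^D\rho^{(1-\nu)D}=\rho^{(1-2\nu)D}$.

*Step 2: a precise answer requires a chain of lucky hits.* Suppose that $\top$ hits $B_m$ in the run on $f$, where $m\ge L$. Set $u_m=\top$. For $k=m-1,\dots,0$, we are given an element $u_{k+1}$ that hits $B_{k+1}$, and we choose a minimal $v_k\le u_{k+1}$ that hits $B_{k+1}$.

No predecessor of $v_k$ hits $B_{k+1}$. By Eq. 6, the runs on $f$ and $f_{k+1}$ therefore produce the same points at $v_k$ and at all its predecessors. There are two cases.

- Fewer than $s$ predecessors of $v_k$ hit $B_k$. Then $E(v_k,k)$ holds. We call the index $k$ *lucky* and set $u_k=v_k$.
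- At least $s$ of them hit $B_k$. By Lemma 1(2), one of these has a smaller $s$-level than $v_k$. We take it as $u_k$.

In both cases $u_k$ hits $B_k$. The level never increases during this descent, so at least $m-L$ indices are lucky.

*Step 3: counting.* Record the set $J$ of lucky indices and the monotone sequence $(v_k)_{k\in J}$. The values of this sequence form a chain of $P\cup\{\top\}$, for which there are $2Z$ choices. The record is determined by that chain and by one of three symbols for each index: not lucky, lucky with the same element, or lucky with the next element.

By Eq. 7 and successive conditioning, the events $E(v_k,k)$ of a fixed record all hold with probability at most $p^{m-L}$. Hence

$$\Pr(\hat x\in B_m)\le2Z\,3^mp^{m-L}\le2Z\,3^L\rho^{(1-2\nu)D(m-L)}.$$

Take the least $m$ for which the right-hand side is at most $\delta$. Then

$$m\log\frac1\rho\le(L+1)\log\frac1\rho+\frac{\log(2Z3^L/\delta)}{(1-2\nu)D}.$$

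If $\hat x\notin B_m$, Eq. 6 gives $\|\hat x-x^*\|\ge\rho^m/2$. Finally, $(1-2\nu)^{-1}\le1+\eta$, and Lemma 1(4) gives $L\le\lceil2/\nu\rceil(\ell+1)$. This proves Eq. 3. □

### 2.2 Reaching the depth term

Set $a=128\kappa^3$ and, for $R>0$,

$$W(x,R)=\max\Big\{R,\ \frac{\|x-x^*\|^2}{a^2R}\Big\}.$$

Then $\|x-x^*\|\le aW(x,R)$. Potentials that penalize a badly adapted step size are used in [1]. The point of this one is that it is *jointly convex* in $(x,R)$, so that states with unrelated histories can be averaged.

For a state $(x,R)$ and a standard Gaussian vector $z$, let $S$ be the event $f(x+Rz/D)<f(x)$. Put $\Delta=\frac12-\Pr(S)$ and $\mu=\mathbb E[z\mathbf 1_S]$. Define the *mean step* by

$$x'=x+R\mu,\qquad R'=R\big(1+\beta(\Delta_0-\Delta)\big),$$

where

$$2\Delta_0=\inf_{D\ge1}\Pr\Big(0<z_1\le\frac{\|z\|^2}{4\kappa aD}\Big).$$

Each of these probabilities is positive, and they have a positive limit by the law of large numbers. Hence $0<\Delta_0\le\frac14$. Put $c_0=\beta\Delta_0\le\frac1{16}$.

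**LEMMA 3.** *For every $f\in\mathcal F_\kappa$ and every state, $W(x',R')\le W(x,R)/(1+c_0)$.*

PROOF. Write $e=x-x^*$, $e'=x'-x^*$, $g=\nabla f(x)$ and $t=\|e\|/R$. If $e=0$, then $\Delta=\frac12$ and $\mu=0$, and the claim is immediate. Otherwise choose coordinates in which $z_1=-\langle g,z\rangle/\|g\|$. Eqs. 1 and 2 give

$$\Big\{z_1>\frac{\kappa\|z\|^2}{2tD}\Big\}\subseteq S\subseteq\Big\{z_1>\frac{\|z\|^2}{2\kappa tD}\Big\}. \tag{8}$$

Thus $\Delta$ is the probability of $\{z_1>0\}\setminus S$. We need three estimates.

(i) *If $t\le2a$, then $\Delta\ge2\Delta_0$.* This follows from the second inclusion.

(ii) *We always have $\Delta\le\kappa/t$.* Let $Q=\|z\|^2-z_1^2$. On $\{z_1>0\}\setminus S$, the first inclusion forces $0<z_1\le\kappa Q/(tD)$ or $z_1\ge t/\kappa$. Each event has probability at most $\kappa/(t\sqrt{2\pi})$. For the first, bound the density of $z_1$ and use $\mathbb EQ\le D$. For the second, apply Markov's inequality to the positive part of $z_1$.

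(iii) *If $t\ge a/2$, then $\|e'\|^2\le(1-\frac1{4\kappa t})\|e\|^2$.* Cauchy–Schwarz in each direction gives $\|\mu\|\le1$ for every $t$. Together with (ii), it also gives

$$\Big\|\mu+\frac g{\sqrt{2\pi}\,\|g\|}\Big\|\le\sqrt\Delta\le\frac1{8\kappa}.$$

By Eq. 2, $\langle\mu,e\rangle\le-\|e\|/(4\kappa)$. Hence $\|e'\|^2\le(1-\frac1{2\kappa t}+\frac1{t^2})\|e\|^2$, which suffices since $t\ge4\kappa$.

We now bound the two entries of $W(x',R')$, using $\frac78\le R'/R\le\frac{17}{16}$.

*First entry.* If $t\le2a$, then (i) gives $R'\le(1-c_0)R$. If $t>2a$, then $W(x,R)\ge4R$, so $R'\le\frac{17}{64}W(x,R)$.

*Second entry.* If $t\le a/2$, then $\|e'\|\le\frac34aR$, so $\|e'\|^2/(a^2R')\le\frac9{14}R$. If $t\ge a/2$, then (ii) and (iii) give

$$\frac{\|e'\|^2/R'}{\|e\|^2/R}\le\frac{1-\frac1{4\kappa t}}{1+c_0-\frac1{4\kappa t}}\le\frac1{1+c_0}.$$

In every case the entry is at most $W(x,R)/(1+c_0)$. □

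We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ and use two standard inequalities [10], valid for $p\ge1$ and independent random signs $\varepsilon_u$.

- *Symmetrization:* for independent integrable random vectors, $\|\sum(X_u-\mathbb EX_u)\|_p\le2\|\sum\varepsilon_uX_u\|_p$.
- *Contraction:* for fixed vectors $z_u$ and scalars $|y_u|\le1$, $\|\sum\varepsilon_uy_uz_u\|_p\le\|\sum\varepsilon_uz_u\|_p$.

**PROPERTY 2 (PRECISION OF THE POOLED SUCCESS RULE).** *Let $A$ be a large enough even integer, depending only on $\kappa$. For every schedule and every $f\in\mathcal F_\kappa$, with probability at least $1-\delta$,*

$$\log\frac1{\|x_\top-x^*\|}\ge c\,\ell-C-\frac{\log(1/\delta)}D.$$

PROOF. Write $W_v=W(x_v,R_v)$. At $M$-level 0 we have $W_v=1$.

Let $v$ have $M$-level $k+1$. Its $M$ selected predecessors $u$ exist by Lemma 1(3). Condition on all coins and Gaussian draws at $M$-levels below $k$. This fixes the states $(x_u,R_u)$, and leaves the pairs $(Y_u,z_u)$ independent.

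The conditional mean $(\bar x,\bar R)$ of $(x_v,R_v)$ is the average of the mean steps $(x'_u,R'_u)$ with weights $H/(MR_u)$. These weights sum to 1. By convexity and Lemma 3,

$$\bar W:=W(\bar x,\bar R)\le\frac{\max_uW_u}{1+c_0}. \tag{9}$$

We have $x_v=\bar x+H\xi$ and $R_v=\bar R+\beta H\zeta$, where $\xi$ and $\zeta$ are the centered averages of the $Y_uz_u$ and of the $Y_u$. Both $R_v$ and $\bar R$ are at least $\frac78H$. Therefore $R_v/\bar R$ and $\bar R/R_v$ are at most $1+|\zeta|$. Also, $\|\bar x-x^*\|$ and $H$ are both at most $a(\bar W\bar R)^{1/2}$. It follows that

$$W_v\le\bar W(1+\|\xi\|)^2(1+|\zeta|)\le\bar W(1+\|\xi\|+|\zeta|)^3. \tag{10}$$

Let $q=AD$ and $p=3q$. Since $0\le Y_u\le2$, symmetrization and contraction give, conditionally,

$$\|\xi\|_p\le\frac4M\Big\|\sum_u\varepsilon_uz_u\Big\|_p\le4\sqrt{\frac{D+p}M},\qquad\|\zeta\|_p\le\frac4M\Big\|\sum_u\varepsilon_u\Big\|_p\le4\sqrt{\frac pM}.$$

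Here we used $\mathbb E\|z\|^p=D(D+2)\cdots(D+p-2)$, and the fact that even moments of sums of signs are at most their Gaussian counterparts. The two bounds add up to at most $16/\sqrt A$.

Now raise Eqs. 9 and 10 to the power $q$, bound the maximum by a sum, and take expectations. This gives

$$\|W_v\|_q\le\frac{(1+16/\sqrt A)^3M^{1/q}}{1+c_0}\max_u\|W_u\|_q.$$

No independence between the states of the predecessors is needed here. Since $M\le q^2$, we have $M^{1/q}\le A^{2/A}$ for $A\ge4$. For $A$ large, the factor is thus at most $(1+c_0)^{-1/2}$ in every dimension.

By induction, $\|W_\top\|_q\le(1+c_0)^{-\ell_M(\top)/2}$. Lemma 1(4) gives $\ell_M(\top)\ge\lfloor\ell/A^2\rfloor$. We conclude by Markov's inequality, using $q\ge D$ and $\|x_\top-x^*\|\le aW_\top$. □

### 2.3 Reaching the chain term

**LEMMA 4.** *Let $f\in\mathcal F_\kappa$. If $\|y-x^*\|\le2^{-k}$, then every question of the poll $(k,y)$ has answer no. Conversely, if every answer is no, then $\|y-x^*\|\le2\kappa^22^{-k}$.*

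PROOF. Let $h=2\kappa2^{-k}$ and $g=\nabla f(y)$. In the first case $\|g\|\le h/2$, so $f(y+hw)-f(y)\ge-h\|g\|+h^2/2\ge0$.

For the converse, some $w\in\mathcal N$ satisfies $\langle g,w\rangle\le-\|g\|/2$. Its answer gives $0\le-h\|g\|/2+\kappa h^2/2$. Hence $\|y-x^*\|\le\|g\|\le\kappa h$. □

**PROPERTY 3 (PRECISION OF SPECULATIVE PATTERN SEARCH).** *For every schedule and every $f\in\mathcal F_\kappa$, with probability at least $1-\delta$,*

$$\log\frac1{\|y_\top-x^*\|}\ge(1-\eta)\frac{\log Z}D-C(\ell+1)-\frac{\log(1/\delta)}D.$$

PROOF. In this proof, levels are $D$-levels. By Lemma 4 we always have $\|y_v-x^*\|\le2\kappa^22^{-k_v}$. By Lemma 1(1), $u<v$ implies $k_u\le k_v$. Put

$$\alpha=D+\eta,\qquad b=\tfrac12(2^\eta-1)(35\kappa^2)^{-D}.$$

*Step 1: one task.* For each $m$, fix $y_m^*\in G_m$ within $2^{-m}$ of $x^*$. If a task $u$ draws $j=m-k_u\ge1$, then $y^*_m$ is one of its candidate points. By a volume comparison, there are at most $(7\kappa^22^j)^D$ candidates. So, for $m>k_u$, the task asks any given question of the poll $(m,y^*_m)$ with probability at least $b\,2^{-\alpha(m-k_u)}$.

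*Step 2: one level.* Let $U$ be the set of predecessors of $v$ at some level $i<\ell_D(v)$, and let $\Lambda=\sum_{u\in U}2^{\alpha k_u}$. Condition on the coins and draws at levels below $i$. This fixes $\Lambda$, and the tasks of $U$ then choose their poll questions independently. For every integer $m$,

$$\Pr(k_v<m)\le5^D\exp(-b\Lambda2^{-\alpha m}).$$

Indeed, the left-hand side is zero if $m\le\max_Uk_u$. Otherwise, $k_v<m$ means that some question of the poll $(m,y_m^*)$ was missed by all of $U$.

For $x>0$, apply this bound to the least $m$ with $2^{\alpha m}\ge\Lambda/x$. We get $\Pr(\Lambda2^{-\alpha k_v}>x)\le5^D\exp(-b2^{-\alpha}x)$. Integrating over $x$ and removing the conditioning gives

$$\mathbb E\,2^{-\alpha k_v}\le K_0\,\mathbb E[1/\Lambda],\qquad K_0=5^D2^\alpha/b. \tag{11}$$

*Step 3: induction.* Let $K=2^{D+1}K_0$, so that $\log K\le CD$. We claim that

$$\mathbb E\,2^{-\alpha k_v}\le K^{\ell_D(v)+1}/Z(v). \tag{12}$$

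At level 0 this holds because $Z(v)\le2^D$. Let $v$ have level $n\ge1$, and let $\Sigma_i$ be the sum of $Z(u)$ over its predecessors of level $i$.

A chain below $v$ splits into a part at level $n$ and a part at lower levels. By Lemma 1(2), the first part has at most $2^{D-1}$ possible values. Therefore

$$Z(v)\le2^{D-1}\Big(1+\sum_{i<n}\Sigma_i\Big)\le2^D\sum_{i<n}\Sigma_i.$$

Since $\sum_{i<n}2^{i-n}<1$, some $i<n$ satisfies $\Sigma_i\ge2^{i-n-D}Z(v)$. Use this level in Step 2. By Cauchy–Schwarz,

$$\frac1\Lambda\le\frac1{\Sigma_i^2}\sum_{u\in U}Z(u)^22^{-\alpha k_u},$$

so the induction hypothesis gives $\mathbb E[1/\Lambda]\le K^{i+1}/\Sigma_i$. With Eq. 11,

$$\mathbb E\,2^{-\alpha k_v}\le\frac{K^{i+2}2^{n-i-1}}{Z(v)}\le\frac{K^{n+1}}{Z(v)}.$$

This proves Eq. 12. By Markov's inequality, with probability at least $1-\delta$,

$$\alpha k_\top\log2\ge\log Z-(\ell+1)\log K-\log(1/\delta).$$

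The result follows from $D\le\alpha\le D/(1-\eta)$. □

PROOF OF THEOREM 1. Part (a) is Property 1. For part (b), recommend $x_\top$ if $c\ell\ge(1-\eta)D^{-1}\log Z-C\ell$, and $y_\top$ otherwise. This choice depends only on the schedule below $\top$, so Properties 2 and 3 give Eq. 4.

For Eq. 5, take $\eta=\frac12$ and $\delta=\frac14$. The maximum in Eq. 4 is at least a constant multiple of $\ell+D^{-1}\log Z$. The additive constant is absorbed because $\epsilon(P)\le1$ always holds. The last assertion follows by taking $\eta$ arbitrarily small. □

**Remarks:** Exact values improve $1+\log(1/\epsilon(P))$ by at most a constant factor over pairwise comparisons, whatever the schedule. Part (b) also holds for every strictly increasing transformation of a function of $\mathcal F_\kappa$.

## 3. SPEED-UP AND SCALABILITY OF GENERATION-BASED ALGORITHMS

### 3.1 Fully connected populations

**PROPERTY 4 (SYNCHRONOUS GENERATIONS).** *Suppose that each generation has $\lambda$ tasks, which see all earlier generations. The optimal speed-up on $\mathcal F_\kappa$ is*

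$$\Theta(\min\{\lambda,D\}+\log\lambda).$$

*When $(\log\lambda)/D\to\infty$, the optimal rate is $(1+o(1))(\log\lambda)/D$.*

PROOF. After $n$ generations, $\ell=\lfloor n/\lceil D/\lambda\rceil\rfloor$ and $Z=(1+\lambda)^n$. Apply Theorem 1. □

The two regimes of Section 1.2 are thus separated by a long plateau: going from $D$ to $2^D$ processors gains only a constant factor.

The sphere function does not show this plateau. On it, a comparison reveals on which side of a chosen hyperplane $x^*$ lies, so a coordinate-wise search has rate $\log(1+\lfloor\lambda/D\rfloor)$. Property 4 shows that this faster growth is lost on $\mathcal F_\kappa$ for every $\kappa>1$.

### 3.2 Differential evolution and particle swarms with a topology

Consider an algorithm with $\lambda$ individuals. In each generation, every individual reads the memory of at most $m$ others, chosen independently of $f$, and then performs one task. This covers DE/rand/1 ($m=3$), cellular algorithms, and PSO with a neighborhood of bounded size.

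In the variant *with a leader*, all individuals also read one common individual per generation, selected by any rule. This covers DE/best and global-best PSO. Let $x_n$ be the recommendation after $n$ generations.

**PROPERTY 5 (BOUNDED NEIGHBORHOODS).** *On the random function of Theorem 1(a), taken with $\eta=\frac12$, almost surely*

$$\limsup_{n\to\infty}\frac1n\log\frac1{\|x_n-x^*\|}=O\Big(\frac{\log(m+2)}{\log(2D)}\Big),$$

*uniformly in $\lambda$. With a leader, the bound increases by $O((\log\lambda)/D)$.*

PROOF. Fix the neighborhoods and, for the moment, a sequence of leaders. Put $k=m+2$. A task has fewer than $2k^j$ predecessors in the previous $j$ generations. Among any $D$ of its predecessors, one is therefore $j\ge1$ generations old with $2k^j>D$, which implies $k^{3j}>2D$. By Lemma 1(3),

$$\ell\le1+\frac{3n\log k}{\log(2D)}.$$

Each chain lies in a path with one task per generation, and there are at most $\lambda k^n$ such paths. Hence $Z\le\lambda(2k)^n$.

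Without a leader, apply Eq. 3 with $\delta=n^{-2}$, then the Borel–Cantelli lemma. With a leader, apply Eq. 3 with $\delta=n^{-2}\lambda^{-n}$ to each of the $\lambda^n$ algorithms obtained by imposing a sequence of leaders. The true run coincides with one of them. □

For fixed $m$ and $\lambda=\Theta(D)$, this bound tends to 0 as $D$ grows. These algorithms therefore lack linear scalability on $\mathcal F_\kappa$, whatever their parameters, although Property 4 shows that pairwise comparisons allow it. Variants that pool statistics over the whole population are not covered by Property 5.

## 4. SPEED-UP AND SCALABILITY OF ASYNCHRONOUS NETWORKS

### 4.1 Arbitrary speeds and symmetric latencies

Processor $j$ performs one task at a time, and each task takes time $t_j>0$. A message between processors $i$ and $j$ takes time $d(i,j)$, where $d$ is a pseudometric. The algorithm may decide adaptively when to start its tasks, and it delivers its recommendation at a processor chosen in advance. Put

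$$N(t)=\max_i\sum_j\Big\lfloor\frac{(t-d(i,j))_+}{t_j}\Big\rfloor.$$

This is the largest number of results that can be produced and gathered at one site within time $t$.

**PROPERTY 6 (STATIC NETWORKS).** *The optimal rate on $\mathcal F_\kappa$ is $\Theta(\Gamma)$, where*

$$\Gamma=\sup_{t>0}\frac{\min\{N(t),D\}+\log(1+N(t))}{D\,t}.$$

*A synchronous master–worker scheme, with a suitable master and period, achieves it.*

The first term is analogous to the inverse of the equilibrium time of [17], with $D$ in place of the batch size.

PROOF. *Achievability.* Fix $t$, and take as master a processor attaining the maximum in $N(t)$. In each period of length $2t$, it can broadcast all earlier results to the contributing processors and collect $N(t)$ new ones. Apply Property 4.

*Converse.* Cut the time of processor $j$ into slots of length $t_j/2$. Every task contains a whole slot, and distinct tasks contain distinct slots. Executing each task in the first slot it contains therefore simulates the algorithm on a fixed schedule, whose elements are the slots.

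Let $s_v$ be the starting time of $v$, with $s_\top=T$. At most $N(2t)$ predecessors $u$ of $v$ satisfy $s_v-s_u\le t$.

For $t<1/(2\Gamma)$ we have $N(2t)<D$. By Lemma 1(3), each level thus takes time at least $1/(2\Gamma)$, and $\ell\le2\Gamma T$.

Next let $b=2D\Gamma$, so that $N(2t)\le\exp(bt)-1$. Then

$$\sum_{u<v}\exp(-3b(s_v-s_u))\le\int_0^\infty3b\exp(-3bt)\,N(2t)\,dt\le\frac12.$$

By induction, $Z(v)\le2\exp(3bs_v)$. Hence $D^{-1}\log Z\le6\Gamma T+\log2$, and Eq. 5 concludes. □

Suppose that all tasks and all edges of a graph take unit time. If $V(r)$ is the largest size of a ball of radius $r$, then $\frac t3V(\frac{t-1}2)\le N(t)\le tV(t)$ for $t\ge1$. This gives the first three rows below. The last row uses $N(t)=\lfloor t\rfloor+(\lambda-1)\lfloor(t-\tau)_+\rfloor$.

| Network of $\lambda$ processors | Order of the optimal speed-up on $\mathcal F_\kappa$ |
|---|---|
| Ring | $\min\{\lambda,\sqrt D\}$ |
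| Torus with $k$ equal sides (constants depend on $k$) | $\min\{\lambda,D^{k/(k+1)}\}$ |
| Complete binary tree | $\min\{\lambda,D/\log(2D)\}$ |
| Complete graph with latency $\tau\ge1$ | $1+\min\{\lambda,D/\tau\}+(\log\lambda)/\tau$ |

### 4.2 Random evaluation times

Now let $\lambda$ processors share their results instantly. Each runs tasks back to back, without interruption. The durations are independent exponential variables of mean 1, independent of the queries. Let $P_T$ consist of the tasks completed by time $T$.

**PROPERTY 7 (EXPONENTIAL DURATIONS).** *For almost every sequence of durations, the optimal speed-up on $\mathcal F_\kappa$ is $\Theta(\min\{\lambda,\sqrt{\lambda D}\})$.*

PROOF. *Achievability.* Cut time into windows of length $w=\min\{1,\sqrt{D/\lambda}\}$. Let $X_i$ count the processors with at least two completions in window $i$. Each of them runs a whole task inside the window. The $X_i$ are independent binomial variables with a common mean $\mu$, where $\lambda w^2/6\le\mu\le D/2$. Since $\min\{x,D\}\ge x-x^2/(4D)$, we have $\mathbb E\min\{X_i,D\}\ge\mu/2$.

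Group consecutive windows greedily into blocks on which $\sum\min\{X_i,D\}$ lies in $[D,2D)$. The depth is at least the number of complete blocks. By the law of large numbers, $\liminf\ell/T\ge\lambda w/(24D)$, as required.

*Converse.* Let $Z_k$ count the chains of $P_T$ with $k$ elements, and let $b>0$. When a task ends, one task starts at once, and the later starts form a Poisson process of rate $\lambda$. Each new duration has Laplace transform $1/(1+b)$. Bound the indicator that a chain ends by time $T$ by $\exp(b(T-\text{its end time}))$. The strong Markov property then gives

$$\mathbb EZ_k\le\lambda\exp(bT)\,\theta^k,\qquad\theta=\frac{1+\lambda/b}{1+b}.$$

The factor $\lambda$ accounts for the tasks that start at time 0.

For $b=2\sqrt\lambda$ we have $\theta\le\frac12$, so $\mathbb EZ\le2\lambda\exp(bT)$. Markov's inequality and the Borel–Cantelli lemma along integer times give $\limsup T^{-1}\log Z\le2\sqrt\lambda$.

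It remains to bound $\ell$. If $\lambda\le D$, then $\ell\le|P_T|/D\sim\lambda T/D$. If $\lambda>D$, take $b=2\sqrt{\lambda/D}$, so that $\theta\le\frac13+\frac D4\le\frac7{12}D$. By Lemma 1(3), $\ell\ge k$ implies $Z_k\ge D^k$. Hence

$$\Pr(\ell\ge k)\le\lambda\exp(bT)(7/12)^k,$$

and $\limsup\ell/T\le4b$ almost surely. Eq. 5 concludes. □

The speed-up is here polynomial in $\lambda$ even in fixed dimension. The reason is that the optimal algorithm builds on the evaluations that happen to be very short.

## 5. CONCLUSION

For smooth strongly convex functions with condition number at most a fixed $\kappa>1$, two numbers determine the value of a parallel schedule up to constant factors:

- the depth $\ell$, which accounts for linear scalability;
- the number of chains $Z$, which accounts for the logarithmic speed-up, with leading constant 1 when it dominates.

One algorithm based on pairwise comparisons is optimal, in this sense, for all schedules at once, even against algorithms that observe exact values.

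**Limitations.** The bounds are worst-case bounds over $\mathcal F_\kappa$. They do not settle the behavior of DE or PSO on the exact sphere function. Our constants are poor as functions of $\kappa$, which the algorithm must know. Evaluations are noise-free, and neither bandwidth nor internal computation is charged.

**Further work.** The main open question is the joint dependence on the schedule and on $\kappa$, in particular whether acceleration is possible on every schedule with comparisons only. It would also be useful to find the invariants that replace $\ell$ and $Z$ for noisy comparisons, for bounded messages, and for the sphere function.

## 6. REFERENCES

[1] Y. Akimoto, A. Auger, and T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. In *GECCO*, 2018.

[2] A. Ambainis, S. A. Bloch, and D. L. Schweizer. Delayed binary search, or playing twenty questions with a procrastinator. *Algorithmica*, 32, 2002.

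[3] M.-L. Cauwet, O. Teytaud, S.-Y. Chiu, K.-M. Lin, S.-J. Yen, D. L. St-Pierre, and F. Teytaud. Parallel evolutionary algorithms performing pairwise comparisons. In *FOGA*, 2015.

[4] J. Duchi, F. Ruan, and C. Yun. Minimax bounds on stochastic batched convex optimization. In *COLT*, 2018.

[5] H. Fournier and O. Teytaud. Lower bounds for comparison based evolution strategies using VC-dimension and sign patterns. *Algorithmica*, 59, 2011.

[6] M. Gardner, A. W. McNabb, and K. D. Seppi. A speculative approach to parallelization in particle swarm optimization. *Swarm Intelligence*, 6(2):77–116, 2012.

[7] W. Hoy, J. Fan, N. Celik, and X. Pan. Asynchrony is nearly free for evolution strategies on long-horizon LLM agentic tasks. arXiv:2610.04196, 2026.

[8] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: new perspectives on some classical and modern methods. *SIAM Review*, 45(3):385–482, 2003.

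[9] J. Lässig and D. Sudholt. General upper bounds on the runtime of parallel evolutionary algorithms. *Evolutionary Computation*, 22(3):405–437, 2014.

[10] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[11] I. Rechenberg. *Evolutionsstrategie*. Frommann-Holzboog, 1973.

[12] A. Saha, V. Feldman, T. Koren, and Y. Mansour. Faster convergence with multiway preferences. arXiv:2312.11788, 2023.

[13] A. Smith, A. Thakurta, and J. Upadhyay. Is interaction necessary for distributed private learning? In *IEEE Symposium on Security and Privacy*, 2017.

[14] F. Teytaud and O. Teytaud. Log(λ) modifications for optimal parallelism. In *PPSN*, 2010.

[15] O. Teytaud and S. Gelly. General lower bounds for evolutionary algorithms. In *PPSN*, 2006.

[16] A. Tyurin. Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics. arXiv:2408.04929, 2024.

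[17] A. Tyurin and P. Richtárik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.

[18] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018. arXiv:1805.10222.

[19] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.
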